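# On the Existence of Optimal Contracts in Sannikov's Model: A Sharp Condition on the Cost of Effort

Claude

*Autonomous unpublished manuscript*

**Abstract**

Strulovici and Szydlowski showed that the optimal contract in Sannikov's principal-agent model exists in the strong sense when the marginal cost of effort is convex. We determine how far this condition can be weakened. Consider real-analytic costs $h$ on a compact effort interval, with $h'(0)>0$ and $h''>0$. An explicit lower bound on $h'''$ is necessary and sufficient for an optimal contract written on output to exist for every utility function, discount rate, noise level and profitable promise. Suppose instead that a smooth cost violates the bound, or that there are finitely many effort levels, at least three, with strictly convex cost. Then, for every sufficiently large noise level, we construct a smooth utility function for which the principal's value is attained by a weak solution but by no contract written on output, even with an arbitrary independent randomization device.

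**Keywords:** Principal-Agent Problem, Optimal Control, Strong Solution, HJB Equation, Randomization.

## 1 Introduction

A contract specifies what an agent is paid after each history of output. Since Sannikov (2008), optimal contracts in continuous time have been described indirectly, through a stochastic differential equation for the agent's continuation value. If this equation has only a weak solution, output does not determine the continuation value, and the description does not yield a payment rule.

Strulovici and Szydlowski (2012, Section 4.3; henceforth SS) drew attention to this difficulty. Their Proposition 6 gives a strong solution when the effort cost $h$ satisfies $h'(0)>0$, $h''>0$ and $h'''\ge 0$. They also suggest that the extra uncertainty in a weak solution may differ from what the principal could obtain by contracting on a second Brownian motion. This leaves two questions. Is any condition on $h'''$ needed? And if existence fails, does explicit randomization restore it?

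We answer both. The relevant condition is

$$
h'''\ \ge\ -\frac{(h'')^2}{h'}\ -\ \frac{h''\,(h'-2ah'')^+}{2\,(ah'-h)}\qquad\text{at every interior effort }a. \tag{$*$}
$$

If $h$ is analytic and satisfies $(*)$, an optimal contract written on output exists whenever the principal can make a profit (Theorem 1). If $h$ is smooth and violates $(*)$, existence fails for some smooth utility function and noise level (Theorem 3). With finitely many efforts and strictly convex cost, existence is guaranteed for all utility functions and noise levels exactly when effort is binary.

In our counterexamples the principal's value function is twice continuously differentiable and strictly concave. Optimal consumption is bounded, and volatility is bounded away from zero until retirement. Nevertheless, no independent randomization device restores existence. The distinction suggested by SS is therefore real.

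The failure comes from ties. Condition $(*)$ holds exactly when the maximization in the HJB equation cannot have two optimal positive efforts where the value function is decreasing. When ties are possible, we choose the utility function so that the optimal effort switches between a low and a high range at every scale around a Cantor set. We then show that a process whose volatility switches in this way cannot be built from its driving Brownian motion and independent randomness (Theorem 2).

The closest probabilistic precedent is Barlow (1982), who constructed continuous, uniformly positive volatilities with no strong solution. Wang and Zhang (2017) designed a control problem whose optimal feedback is Barlow's coefficient.¹ Here the volatility cannot be prescribed. It is determined by incentives, and it may take only two values. Our proof of Theorem 2 combines the perturbed copies of Tsirelson (1997) with the local time of a difference of solutions, the tool used for uniqueness by Le Gall (1983).

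In contract theory, Possamaï and Touzi (2020) give a rigorous treatment of Sannikov's model with possibly unequal discount rates. They find nonexistence when the principal is much more impatient than the agent, because she then gains from ever larger and later payments.² Our discount rates are equal. Kršek and Possamaï (2023) prove existence in a relaxed, weak formulation of finite-horizon problems and note that it need not be equivalent to the strong one. We know of no earlier counterexample in Sannikov's original model, and of no earlier necessary condition on the cost.

Section 2 presents the model and Section 3 solves the HJB equation. Section 4 proves existence under $(*)$. Section 5 contains the probabilistic obstruction, and Section 6 constructs the counterexamples. Section 7 concludes. The verification arguments and one technical lemma are in the Appendix.

¹ For other control problems that lead to equations without strong solutions, see Jacka and Mijatović (2015), where the volatility changes sign, and Cox and Robinson (2022), where the state is two-dimensional.

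² Convexity of $(h')^2$, which implies $(*)$, appears in their Remark 3.2 in connection with retirement. Sung, Zhang and Zhu (2026, Remark 6.6) observe nonexistence in a different, finite-horizon model when the form of payments is restricted.

## 2 Contracting Problem

The agent chooses effort in a set $\mathcal A$ at cost $h$, with $h(0)=0$.

**ASSUMPTION 1** *The technology $(\mathcal A,h)$ is of one of two kinds.*

- *Interval: $\mathcal A=[0,\bar a]$, $h$ is $C^1$ on $[0,\bar a]$ and $C^3$ on $(0,\bar a]$, $h'(0)>0$, and $h''>0$ on $(0,\bar a]$. We set $\gamma=h'$.*
- *Finite: $\mathcal A=\{0=a_0<a_1<\dots<a_n=\bar a\}$ with $n\ge1$, and the slopes $\gamma(a_i)=\frac{h(a_i)-h(a_{i-1})}{a_i-a_{i-1}}$ are positive and strictly increasing. We set $\gamma(0)=\gamma(a_1)$.*

An interval technology is *smooth* (*analytic*) if $h$ extends to a $C^\infty$ (real-analytic) function on an open interval containing $(0,\bar a]$. A finite technology is *binary* if $n=1$.

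**ASSUMPTION 2** *The environment $(u,r,\sigma)$ has $r,\sigma>0$. The utility function $u$ is continuous, strictly increasing and strictly concave on $[0,\infty)$, with $u(0)=0$ and $u(c)/c\to0$ as $c\to\infty$.*

A *contract* consists of a filtered probability space satisfying the usual conditions, a Brownian motion $Z$, and progressively measurable processes $A_t\in\mathcal A$ and $C_t\ge0$ with $E\int_0^\infty e^{-rt}C_t\,dt<\infty$. Output is $Y_t=\int_0^tA\,dt+\sigma Z_t$.

Contracts must be incentive compatible. That is, $A'=A$ must maximize

$$
r\int_0^\infty e^{-rt}E\big[\mathcal E^{A'}_t\,(u(C_t)-h(A'_t))\big]dt
$$

over progressively measurable $\mathcal A$-valued $A'$, where $\mathcal E^{A'}$ is the stochastic exponential of $\int (A'-A)\,dZ/\sigma$. The maximum $w$ is the contract's *promise*, and $rE\int_0^\infty e^{-rt}(A_t-C_t)dt$ is its *profit*. A promise is *profitable* if some contract with that promise has strictly positive profit. A contract is *optimal* if no contract with the same promise has higher profit.

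This is a weak formulation, since the filtration is arbitrary. We call a contract *strong* if its filtration is, up to the usual augmentation, generated in one of two ways:

- by $Y$ and a filtration $(\mathcal S_t)$ which, on each finite horizon, is independent of $Y$ under the zero-effort measure, whose density is $\mathcal E^0$; or
- by $Z$ and a filtration $(\mathcal S_t)$ independent of $Z$.

The filtration $(\mathcal S_t)$ is a randomization device. It may contain lotteries, jump processes and any number of further Brownian motions. A contract is *pure* if its filtration is generated by $Y$ alone and also by $Z$ alone. Our existence results deliver pure contracts, and our nonexistence results exclude all strong ones.

## 3 The Value Function and Optimal Contracts

As in SS, we divide the HJB equation by the squared volatility. For $(p,v)\in\mathbb R^2$, let

$$
J(a;p,v)=\frac{a+ph(a)-v}{\gamma(a)^2},\qquad m(p,v)=\max_{a\in\mathcal A}J(a;p,v),
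$$

and let $M(p,v)$ be the set of maximizers. The function $m$ is Lipschitz, nondecreasing in $p$ and strictly decreasing in $v$. It is positive exactly when $v<e(p):=\max_a(a+ph(a))$. Moreover, $e(p)>0$ exactly when $p>p_*:=-1/\gamma(0)$.

On the region $\mathcal R=\{(p,v):0<v<e(p)\}$, the correspondence $M$ is upper hemicontinuous and locally bounded away from zero. Adding two optimality inequalities shows that, on $\mathcal R$,

$$
v<v',\quad a\in M(p,v),\quad a'\in M(p,v')\quad\Longrightarrow\quad a\le a'. \tag{1}
$$

Let $U(p)=\max_{c\ge0}(-c-pu(c))$, with unique maximizer $c(p)$. The function $U$ is convex and $C^1$, with $U'(p)=-u(c(p))$. Both $U$ and $c$ vanish for $p\ge0$. With $s=r\sigma^2$, Sannikov's HJB equation reads

$$
-\tfrac s2F''=m(F',V_F),\qquad V_F(w):=F(w)-wF'(w)-U(F'(w)). \tag{2}
$$

By a *solution* we mean a function $F\in C^2[0,\infty)$ that satisfies (2), $F(0)=0\le F'(0)$, $F''<0$ and $V_F\ge0$. Since $m>0$ along a solution, $F'>p_*$.

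A solution is *tight* if $F'(0)>0$ and $V_F$ has a zero in $(0,\infty)$. In that case $V_F=F-wF'>0$ for small $w>0$, so there is a first positive zero $\bar w$. Because $V_F'=-F''\cdot(w-u(c(F')))$ vanishes at $\bar w$, the consumption $\bar c=c(F'(\bar w))$ satisfies $u(\bar c)=\bar w$ and $F(\bar w)=-\bar c$. Thus $\bar w$ is the retirement point, and $F<0$ on $[\bar w,\infty)$.

The next two results follow the methods of Sannikov (2008) and SS. We prove them in Appendix A, because we need arbitrary filtrations and because Possamaï and Touzi (2020) point out gaps in the original treatment of (2).

**LEMMA 1** *There is a solution that is either tight or has $F'(0)=0$.*

**PROPOSITION 1** *Let $F$ be a solution. Every contract with promise $w$ has profit at most $F(w)$. If $F$ is tight and $w\in(0,\bar w)$, then:*

*i) Some contract with promise $w$ has profit $F(w)$, and pure contracts with promise $w$ come arbitrarily close to this profit.*

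*ii) In every optimal contract with promise $w$, the agent's continuation value $W$ is continuous and starts at $w$. Until it leaves $(0,\bar w)$, it satisfies*

$$
dW_t=r\big(W_t-u(C_t)+h(A_t)\big)dt+r\sigma\gamma(A_t)\,dZ_t, \tag{3}
$$

*where $C_t=c(F'(W_t))$ and $A_t\in M(F'(W_t),V_F(W_t))$ almost everywhere.*

*iii) If $\max M(F',V_F)$ has locally bounded variation on $(0,\bar w)$, there is a pure optimal contract with promise $w$.*

Hence, if profitable promises exist, there is a tight solution and they all lie in $(0,\bar w)$.

It is convenient to use $p=F'(w)$ as the independent variable. Write $V(p)=V_F(w)$ and $G=V+U=F-pw$. Then (2) becomes

$$
G'(p)=-w,\qquad G''(p)=\psi(p,V(p)),\qquad\text{where }\psi:=\frac{s}{2m}. \tag{4}
$$

## 4 Existence of an Optimal Contract

**THEOREM 1** *Suppose that the technology is binary, or is analytic and satisfies $(*)$. Then, in every environment, every profitable promise has a pure optimal contract.*

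We first explain what $(*)$ means. A *tie* is a point $(p,v)\in\mathcal R$ with $p<0$ at which $M(p,v)$ has more than one element. Ties depend only on the technology.

**PROPOSITION 2** *An interval technology has no tie if and only if $(*)$ holds. A finite technology has no tie if and only if it is binary.*

*Proof.* For an interval technology, define

$$
\Phi=a-\frac{\gamma}{2\gamma'},\qquad \Psi=h-\frac{\gamma^2}{2\gamma'},\qquad \ell(a,p)=\Phi(a)+p\Psi(a).
$$

Differentiation gives $\Phi'=(\gamma'^2+\gamma\gamma'')/(2\gamma'^2)$ and $\Psi'=\gamma(\Phi'-\frac12)$, and

$$
J_a=\frac{2\gamma'}{\gamma^3}\big(v-\ell(a,p)\big),\qquad \ell_a=(1+p\gamma)\Phi'-\frac{p\gamma}{2}. \tag{5}
$$

At a critical point, $J=(1+p\gamma)/(2\gamma\gamma')$.

Fix $a\in(0,\bar a)$ and let $P(a)=\{p\in(-1/\gamma(a),0):\ell(a,p)>0\}$. At $p=-1/\gamma(a)$ we have $\ell=a-h/\gamma>0$ and $\ell_a=\frac12$, so $P(a)$ is an interval starting there. If $\Phi\ge0$, its right endpoint is $0$, where $\ell_a=\Phi'$. If $\Phi<0$, then $\Psi=\gamma\Phi-(a\gamma-h)<0$ and the right endpoint is $-\Phi/\Psi$, where

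$$
\ell_a=\frac{(a\gamma-h)\Phi'-\gamma\Phi/2}{|\Psi|}.
$$

Since $\ell_a$ is affine in $p$, it is positive on $P(a)$ if and only if it is nonnegative there, and this holds if and only if

$$
2(a\gamma-h)\Phi'+\gamma\,(-\Phi)^+\ge0 .
$$

Rearranged, this is $(*)$ at $a$.

Assume $(*)$, and suppose that $b_1<b_2$ are maximizers at a tie $(p,v)$. The numerator of $J$ is concave, so $J>0$ on $[b_1,b_2]$. The minimum of $J$ over this interval is attained at an interior point $a$. There $v=\ell(a,p)$ and $1+p\gamma(a)>0$, so $p\in P(a)$. Then $J_{aa}<0$ by (5), a contradiction.

Conversely, suppose there is no tie. The unique maximizer $\hat a(p,v)$ is then continuous on $\mathcal R\cap\{p<0\}$. Fix $a\in(0,\bar a)$ and let

$$
S=\{p\in P(a):\hat a(p,\ell(a,p))=a\}.
$$

This set is closed in $P(a)$. By (5), $\hat a(p,v)=a$ requires $v=\ell(a,p)$. By (1) and continuity, a point $p\in P(a)$ therefore lies in $S$ exactly when $\hat a(p,\cdot)$ takes values on both sides of $a$. Hence $S$ is open.

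It is also nonempty. At $p=-1/\gamma(a)$, the function $J$ has a negative derivative at every $b\ge a$ where it is positive, so $\hat a(p,v)<a$. For fixed $v$, this persists when $p$ increases slightly. For such $p$, as $v\uparrow e(p)$, $\hat a(p,v)$ tends to the maximizer of $b+ph(b)$, which exceeds $a$. Thus $S=P(a)$. The second-order condition gives $\ell_a\ge0$ on $P(a)$, which is $(*)$.

For a binary technology, $M=\{a_1\}$ on $\mathcal R$. If $n\ge2$, take $p$ slightly above $-1/\gamma(a_2)$. Then $a_1$ is the only maximizer for small $v$, and it is not a maximizer for $v$ near $e(p)$. Upper hemicontinuity yields a tie at an intermediate $v$. ∎

*Proof of Theorem 1.* Let $F$ be tight, and set $\bar p=F'(\bar w)<0<\theta=F'(0)$. By Proposition 1, it suffices to show that $\alpha(p)=\max M(p,V(p))$ has locally bounded variation on $(\bar p,\theta)$. In the binary case $\alpha$ is constant. In the analytic case we treat the two signs of $p$ separately.

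**Negative slopes.** Fix $p'\in(\bar p,0)$. By Proposition 2, $\alpha$ is continuous on $[p',0)$, with values in some interval $[\varepsilon,\bar a]$, $\varepsilon>0$. The variation of a continuous function is the integral of its number of preimages (Banach, 1925). So we must show that $\int N(a)\,da<\infty$, where $N(a)$ counts the $p\in[p',0)$ with $\alpha(p)=a$.

For $a<\bar a$, each such $p$ satisfies

$$
V(p)=\Phi(a)+p\Psi(a) \tag{6}
$$

and $0<1+p\gamma(a)<1$. By (5), $\ell_a$ is then a convex combination of $\Phi'(a)$ and $\frac12$.

On the open set $E=\{a\in(0,\bar a):\Phi'(a)>\frac14\}$ we therefore have $\ell_a>\frac14$. By the implicit function theorem, $\alpha$ is $C^1$ on $\alpha^{-1}(E)$, with $|\alpha'|\le4|V'-\Psi(\alpha)|$. This is bounded, so $\int_EN<\infty$.

The compact set $\{a\in[\varepsilon,\bar a]:\Phi'(a)\le\frac14\}$ is covered by finitely many intervals on which $\Psi'\le-\gamma(0)/8$. By (6) and Rolle's theorem, $N(a)\le1+\tilde N(\Psi(a))$, where $\tilde N(y)$ counts the solutions of $V'(p)=y$ in $[p',0]$. The function $V'=G'-U'$ is a difference of continuous monotone functions, so $\tilde N$ is integrable. A change of variables on each interval completes this case.

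**Nonnegative slopes.** Here $U=0$, so $V''=\psi(p,V)$, and $\psi$ is strictly increasing in its second argument. It suffices to consider a compact interval $I\subset[0,\theta)$ on which $v_1<V<v_2$, where $I\times[v_1,v_2]\subset\mathcal R$. On this rectangle maximizers are bounded away from zero. Hence $\psi$ and $\max M$ are definable there in the o-minimal structure $\mathbb R_{\rm an}$ of restricted analytic functions.

We use two properties of this structure (van den Dries and Miller, 1996). A definable function of one variable is $C^2$ outside a finite set. In a definable family of subsets of $\mathbb R$, the number of connected components is uniformly bounded.

For $b\in[0,\bar a]$, let

$$
g_b(p)=\inf\{v\in[v_1,v_2]:\max M(p,v)>b\},
$$

with $g_b(p)=v_2$ if the set is empty. By (1), $\alpha>b$ where $V>g_b$, and $\alpha\le b$ where $V<g_b$. After removing a number of points that is bounded uniformly in $b$, the interval $I$ splits into open intervals on each of which:

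- $g_b$ is $C^2$;
- $\zeta:=\psi(p,g_b)-g_b''$ is positive, negative or identically zero;
- the statement $\max M(p,g_b(p))>b$ is always true or always false.

On such an interval, $d=V-g_b$ satisfies $d''=\psi(p,V)-\psi(p,g_b)+\zeta$. If $\zeta>0$, then $d$ has no nonnegative local maximum, and hence has at most two zeros. The case $\zeta<0$ is symmetric. If $\zeta=0$, then $d''$ has the sign of $d$, so $d$ vanishes between any two of its zeros.

The number of jumps of $\mathbf 1\{\alpha>b\}$ on $I$ is therefore bounded uniformly in $b$. Since $\alpha=\int_0^{\bar a}\mathbf 1\{\alpha>b\}\,db$, the function $\alpha$ has bounded variation on $I$. ∎

**REMARK 1** Analyticity was used only for $p\ge0$. It can be dropped if $M$ is single-valued there too, as SS show it is when $h'''\ge0$. Indeed, $\alpha$ is then continuous, and the strictly convex function $V$ meets each line (6) at most twice.

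### 4.1 Example: Power Costs

The condition of SS covers $h(a)=\gamma_0a+\gamma_1a^q$, with $\gamma_0,\gamma_1>0$, when $q\ge2$. Theorem 1 covers every $q>1$. To see this, let $\beta=q-1\in(0,1)$ and $y=q\gamma_1a^\beta$. Then $(*)$ becomes

$$
\frac{2\beta y}{1+\beta}\,\big((1-\beta)\gamma_0+(1-2\beta)y\big)\le(\gamma_0+y)\,\big(\gamma_0+(1-2\beta)y\big)^+ .
$$

The first factor on the left is positive, and each factor on the left is at most the corresponding factor on the right.

## 5 Volatilities with No Strong Realization

Let $O$ be a bounded open interval. Two disjoint open sets $O_1,O_2\subset O$ are *interlaced* if there are a compact set $K\subset O$, a probability measure $\mu$ on $K$, and constants $d,\kappa,\eta_0\in(0,1)$ such that, for all $x\in K$ and $0<\eta\le\eta_0$:

- $\mu([x-\eta,x+\eta])\le\eta^d$;
- for some $z\in[x-\eta,x+\eta]$, one of the intervals $(z-\kappa\eta,z)$ and $(z,z+\kappa\eta)$ lies in $O_1$ and the other lies in $O_2$.

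This property is preserved by $C^1$ diffeomorphisms, with different constants.

**THEOREM 2** *Let $O_1,O_2$ be interlaced in $O$, let $w\in O$, and let $0<\sigma_1<\sigma_2$. Consider a filtration on $[0,2]$ generated, up to augmentation, by a Brownian motion $B$ and an independent filtration $(\mathcal S_t)$. There are no bounded progressively measurable processes $\beta,\Sigma$, with $\Sigma$ bounded below by a positive constant, such that $W=w+\int\beta\,dt+\int\Sigma\,dB$ satisfies*

$$
\Sigma_t\le\sigma_1\ \text{ if }W_t\in O_1,\qquad \Sigma_t\ge\sigma_2\ \text{ if }W_t\in O_2 \tag{7}
$$

*almost everywhere before its first exit from $O$.*

The processes need not be Markovian. The idea is that a small perturbation of $B$ would produce a copy of $W$ that stays close to $W$. Near $K$, however, two close copies often lie on opposite sides of a jump in volatility, whatever the distance between them, and this drives them apart.

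*Proof.* Suppose that such processes exist. The symbol $\lesssim$ hides constants that depend only on the data and on the bounds for $\beta$ and $\Sigma$.

**Step 1: a perturbed copy.** Up to null sets, $\beta$ and $\Sigma$ are nonanticipating functionals of $B$ and the device. Extend the space by an independent Brownian motion $\tilde B$. For $\rho\in(0,1)$, set $B'=\rho B+\sqrt{1-\rho^2}\,\tilde B$. Let $\beta',\Sigma'$ be the same functionals evaluated at $B'$ and the same realization of the device, and let $W'=w+\int\beta'dt+\int\Sigma'dB'$. The primed processes have the same joint law as the original ones, so they satisfy (7). The difference $D=W'-W$ has

$$
d\langle D\rangle=\big((\Sigma-\Sigma')^2+2(1-\rho)\Sigma\Sigma'\big)dt. \tag{8}
$$

As $\rho\uparrow1$, we have $\beta'\to\beta$ and $\Sigma'\to\Sigma$ in $L^2(dt\otimes P)$. This is clear for bounded functionals that are continuous in $B$. Such functionals are dense in $L^2$, and replacing $B$ by $B'$ is an isometry. Consequently,

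$$
\delta:=E\sup_{t\le2}|D_t|+E\int_0^2|\beta'-\beta|\,dt\ \longrightarrow\ 0\qquad(\rho\uparrow1).
$$

By Tanaka's formula, the expected local time of $D$ at every level is at most $\delta$. The occupation formula gives

$$
E\int_0^2\mathbf 1\{|D|\le\eta\}\,d\langle D\rangle\le2\eta\delta . \tag{9}
$$

**Step 2: trials.** Choose an open interval $O'\supset K\cup\{w\}$ whose closure lies in $O$, and let $\tau'$ be the exit time of $W$ from $O'$. Fix a large integer $n_0$, independent of $\rho$, and set

$$
\vartheta=1\wedge\tau'\wedge\inf\{t:|D_t|\ge\kappa2^{-n_0-1}\},\qquad \Lambda_t=\int L^x_t(W)\,\mu(dx),
$$

where $L^x(W)$ denotes local time. The process $\Lambda$ increases only when $W\in K$.

Let $\eta=2^{-n}$ with $n\ge n_0$. Let $H$ be either $H_n=\{y:\kappa\eta/4\le|y|\le\kappa\eta/2\}$ or $\{0\}$. Put $\chi=1$ in the first case and $\chi=1/(1-\rho)$ in the second.

A *trial* starts at the first time $S\le\vartheta$, not before the end of the previous trial, at which $W_S\in K$ and $D_S\in H$. It ends at the first time $T$ at which

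$$
|W_T-W_S|=2\eta,\qquad\text{or}\qquad|D_T-D_S|=\kappa\eta/8,\qquad\text{or}\qquad T=S+1 .
$$

By continuity of paths, the number $N$ of trials is finite. They end by time $2$, and they cover $\{t\le\vartheta:W_t\in K,\ D_t\in H\}$. During a trial $|D|\le\eta$, and for large $n_0$ neither $W$ nor $W'$ has yet left $O$.

Condition on the past at the start of a trial. Write $E_S$ for the conditional expectation, $x=W_S$ and $y=D_S$. For large $n_0$, Itô's formula for $(W-x)^2$ gives $E_S[T-S]\lesssim\eta^2$. By Tanaka's formula, the expected local time of $W$ during the trial is then $\lesssim\eta$ at each level. It is zero outside $[x-2\eta,x+2\eta]$. Hence

$$
E_S[\Lambda_T-\Lambda_S]\lesssim\eta^{1+d}. \tag{10}
$$

**Step 3: each trial generates quadratic variation.** Take $z$ for $(x,\eta)$ from the definition of interlacing. For each $\eta$ there are finitely many such points, so the choice can be made measurably. Let $\mathcal J=(z-\kappa\eta/8,z)$ if $y\ge0$, and $\mathcal J=(z,z+\kappa\eta/8)$ if $y<0$. We claim that, during the trial,

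$$
\mathbf 1_{\mathcal J}(W)\,dt\lesssim\chi\,d\langle D\rangle . \tag{11}
$$

For $H=\{0\}$, this follows from the second term in (8). For $H=H_n$, the process $D$ keeps the sign of $y$, and $\kappa\eta/8\le|D|\le5\kappa\eta/8$. If $W\in\mathcal J$, then $W$ and $W'$ are on opposite sides of $z$, at distance less than $\kappa\eta$ from it. So $|\Sigma-\Sigma'|\ge\sigma_2-\sigma_1$, and (11) follows from the first term in (8).

Let $f$ solve $f''=\mathbf 1_{\mathcal J}$ on $[x-2\eta,x+2\eta]$ and vanish at both endpoints. The Green function of this interval is at most $\eta$, and it is at least $\eta/4$ on $\{x\}\times\mathcal J$. Thus

$$
-\kappa\eta^2/8\le f\le0,\qquad f(x)\le-\kappa\eta^2/32,\qquad|f'|\le\eta .
$$

Define

$$
R_t=f(W_t)+\frac8\kappa(D_t-y)^2+\eta^2(t-S).
$$

In each of the three ways the trial can end, $R_T\ge0$. On the other hand, $R_S\le-\kappa\eta^2/32$. The Itô–Tanaka formula and (11) give

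$$
\eta^2\lesssim\chi\,E_S\big[\langle D\rangle_T-\langle D\rangle_S\big]+\eta\,E_S[T-S].
$$

The last term is $\lesssim\eta^3$, so it can be absorbed on the left when $n_0$ is large. Summing over trials and using (9), we obtain $EN\lesssim\chi\delta/\eta$. With (10), this yields

$$
E\int_0^\vartheta\mathbf 1\{D\in H\}\,d\Lambda\lesssim\chi\,\delta\,2^{-nd}. \tag{12}
$$

**Step 4: summing over scales.** For $H=\{0\}$, let $n\to\infty$ with $\rho$ fixed. This shows that $d\Lambda$ does not charge $\{t\le\vartheta:D_t=0\}$. Summing (12) over the sets $H_n$, $n\ge n_0$, then gives $E\Lambda_\vartheta\lesssim\delta$.

As $\rho\uparrow1$, we have $\delta\to0$ and $P(\vartheta=1\wedge\tau')\to1$. The variable $\Lambda_{1\wedge\tau'}$ does not depend on $\rho$, so it is zero almost surely.

Under an equivalent measure, however, $W$ is a time-changed Brownian motion whose clock at time $1$ exceeds a constant $t_0>0$. A Brownian motion started at $w$, and stopped at $t_0$ or on leaving $O'$, has positive expected local time at every point of $O'$. Hence $\Lambda_{1\wedge\tau'}$ is positive with positive probability, a contradiction. ∎

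## 6 Nonexistence of an Optimal Contract

**THEOREM 3** *Suppose that the technology is finite and not binary, or is smooth and violates $(*)$. Whenever $r\sigma^2$ is large enough, there is a utility function $u\in C^\infty[0,\infty)$ satisfying Assumption 2, with $u'>0$ and $u''<0$, for which profitable promises exist and each of them has the following properties:*

*i) an optimal contract exists, and pure contracts approach its profit;*

*ii) no strong contract attains this profit.*

In particular, there is no best strong contract. This remains true if the principal chooses the promise subject to a participation constraint that permits a positive profit. Together with Theorem 1, we obtain an exact characterization.

**COROLLARY 1** *An analytic technology admits a strong optimal contract in every environment and for every profitable promise if and only if it satisfies $(*)$. A finite technology does so if and only if it is binary.*

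The proof of Theorem 3 uses the fact that a single tie produces a smooth curve of ties. This is proved in Appendix B.

**LEMMA 2** *Suppose that a finite or smooth technology has a tie. Then there are an open rectangle $I\times I'\subset\mathcal R\cap\{p<0\}$, a $C^\infty$ function $g:I\to I'$, $C^\infty$ functions $j_1,j_2$ on the rectangle, and efforts $0<b_1<b_2$, such that in the rectangle:*

- *if $v<g(p)$, then $m=j_1$ and every maximizer is at most $b_1$;*
- *if $v>g(p)$, then $m=j_2$ and every maximizer is at least $b_2$.*

*Proof of Theorem 3.* By Proposition 2, Lemma 2 applies. We first choose a function $V$ that oscillates around $g$. We then recover the utility function from (4), in the form $U''=\psi(p,V)-V''$.

**Step 1: the oscillation.** Let $K$ be the middle-thirds Cantor set built on a compact subinterval of $I$. Let $\varphi_0$ be negative on $(-\frac12,0)$, positive on $(0,\frac12)$ and zero elsewhere, with $C^\infty$ positive and negative parts. On each gap of $K$, with length $\lambda$ and midpoint $z$, set

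$$
\varphi(p)=e^{-1/\lambda}\varphi_0\big((p-z)/\lambda\big).
$$

Add two nonnegative smooth bumps with compact supports in $I$, one on each side of the convex hull of $K$. Choose nondegenerate compact intervals $I_-$ and $I_+$ on which the left and right bumps are positive. Set $\varphi=0$ elsewhere. The series defining $\varphi^+$ and $\varphi^-$ converge in every $C^k$ norm, so both functions are smooth.

The sets $\{\varphi<0\}$ and $\{\varphi>0\}$ are interlaced. Take the Cantor measure, $d=\frac12$ and $\kappa=\frac1{18}$. Given $x\in K$ and a small $\eta$, take for $z$ the midpoint of the largest construction interval that contains $x$ and has length at most $\eta$.

For small $\varepsilon>0$, the graph of $g+\varepsilon\varphi$ stays in the rectangle. Along it,

$$
m=j_1(p,g-\varepsilon\varphi^-)+j_2(p,g+\varepsilon\varphi^+)-j_1(p,g), \tag{13}
$$

which is a $C^\infty$ function of $p$.

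**Step 2: the boundary conditions.** Let $I_0\subset I$ be a compact interval with the support of $\varphi$ in its interior. Choose

$$
p_*<\bar p<\min I_0,\qquad\max I_0<p_2<0,\qquad0<v_0<e(p_2).
$$

Extend $g+\varepsilon\varphi$ from $I_0$ to a function $V\in C^\infty[\bar p,p_2]$ such that

$$
V(\bar p)=V'(\bar p)=0<V''(\bar p),\qquad0<V<e\ \text{ on }(\bar p,p_2],\qquad V=v_0\ \text{ near }p_2 .
$$

None of these choices depends on $s=r\sigma^2$.

For $p\le1$ and $0\le v<e(p)$ we have $\psi(p,v)\ge\nu:=s/(2m(1,0))$. Let $s$ be so large that

$$
\nu>\max V''\qquad\text{and}\qquad\sqrt{v_0/\nu}<|p_2|/2 .
$$

For $\theta\in(0,1)$, solve $y''=\psi(p,y)$ leftward from $y(\theta)=y'(\theta)=0$. On $[p_2,1]\times[0,v_0]$, the function $\psi$ is Lipschitz, bounded, and at least $\nu$. So $y$ reaches $v_0/2$ at a point $p_1$ with $\theta-p_1<|p_2|/2$, and $\theta-p_1$ is bounded away from zero uniformly in $\theta$. Fix $\theta$ so small that $p_1<0$, and set $V=y$ on $[p_1,\theta]$.

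By convexity, $|y'(p_1)|>v_0/|p_2|$. Also $p_1-p_2>|p_2|/2$. Hence the tangent to $y$ at $p_1$ exceeds $v_0$ at $p_2$. On $[p_2,p_1]$, let $V$ be the minimum of $v_0$ and this tangent, with the corner smoothed concavely.

The resulting function $V$ is $C^1$ on $[\bar p,\theta]$, and its graph over $(\bar p,\theta)$ lies in $\mathcal R$. The function

$$
k:=\psi(p,V)-V''
$$

is continuous and strictly positive on $[\bar p,p_1]$, and vanishes on $(p_1,\theta]$.

**Step 3: making $k$ smooth.** By (13), $k$ is smooth on $I_0$, but it may fail to be smooth elsewhere. Take $\tilde k\in C^\infty[\bar p,p_1]$ uniformly close to $k$. Solve $y''=\psi(p,y)-\tilde k$ rightward from $\bar p$ through $I_-$, and leftward from $p_1$ through $I_+$, in each case with the initial value and slope of $V$. By Grönwall's inequality, both solutions are $C^2$-close to $V$.

Over $I_-$ and $I_+$, the graph of $V$ is strictly above that of $g$, where $\psi$ is smooth. The two solutions are therefore smooth on these intervals. Join them to $V$ there with fixed smooth cutoff functions, keeping $V$ unchanged between $I_-$ and $I_+$.

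If $\tilde k$ is close enough to $k$, the modified $V$ still has its graph over $(\bar p,\theta)$ in $\mathcal R$ and has $V''(\bar p)>0$. Its values and slopes at $\bar p$ and $p_1$ are unchanged. The corresponding $k$ is now positive and $C^\infty$ on $[\bar p,p_1]$.

**Step 4: the utility function.** We have $0<k(\bar p)<\psi(\bar p,0)$. Extend $k$ smoothly to $(-\infty,p_1]$ so that, to the left of $\bar p$, it takes values in $(0,\psi(\bar p,0))$ and is eventually constant. Define a $C^1$ function $U$ by $U=0$ on $[p_1,\infty)$ and $U''=k$ on $(-\infty,p_1)$.

The function $c(p)=pU'(p)-U(p)$ has derivative $pk(p)<0$. It is a smooth diffeomorphism from $(-\infty,p_1]$ onto $[0,\infty)$. Define $u$ by

$$
u(c(p))=-U'(p).
$$

Then $u\in C^\infty[0,\infty)$, $u(0)=0$ and $u'(c(p))=-1/p$. It follows that $u'>0$, $u''<0$ and $u'(\infty)=0$. The first-order condition shows that $\max_{c\ge0}(-c-pu(c))=U(p)$ for every $p$.

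**Step 5: the value function.** The function $G=V+U$ is $C^2$ on $[\bar p,\theta]$, with $G''=\psi(p,V)>0$ and $G(\theta)=G'(\theta)=0$. Set $w=-G'(p)$, $F(w)=G(p)+pw$ and $\bar w=-G'(\bar p)$. Then $F$ satisfies (2) on $[0,\bar w]$, with $F(0)=0$ and $F'(0)=\theta$. By uniqueness, it coincides there with the globally defined, strictly concave function $F_\theta$ of Appendix A.1.

Continue $F$ beyond $\bar w$ as $F_\theta$. For $p\le\bar p$, as long as $V\ge0$, we have $p>p_*$ and

$$
V''=\psi(p,V)-k\ \ge\ \psi(\bar p,0)-k\ >\ 0 .
$$

Since $V(\bar p)=V'(\bar p)=0<V''(\bar p)$, the function $V$ stays positive to the left of $\bar p$. Thus $F$ is a tight solution with retirement point $\bar w$. By Proposition 1, small positive promises are profitable, all profitable promises lie in $(0,\bar w)$, and i) holds.

**Step 6: no strong contract is optimal.** Let $O=(0,\bar w)$. Let $O_1$ and $O_2$ be the images under $p\mapsto-G'(p)$ of the open left halves and the open right halves of the gaps of $K$, respectively. These sets are interlaced. By Lemma 2 and Proposition 1, any optimal contract satisfies (3) until $W$ leaves $O$, with bounded drift and with volatility $\Sigma=r\sigma\gamma(A)$ obeying (7) for $\sigma_i=r\sigma\gamma(b_i)$. After the exit time, continue the process with zero drift and unit volatility.

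If the filtration is generated by $Z$ and an independent device, this contradicts Theorem 2. If it is generated by $Y$ and a device, pass to the equivalent zero-effort measure on $[0,2]$. Under this measure $B=Y/\sigma$ is a Brownian motion. Writing (3) in terms of $B$ changes the drift only by the bounded term $-r\gamma(A)A$, so Theorem 2 again gives a contradiction. ∎

### 6.1 Example: A Cubic Cost

Let $h(a)=3a+12a^2-4a^3$ on $[0,\frac34]$. This cost satisfies every hypothesis of Proposition 6 in SS except $h'''\ge0$. At $a=\frac12$ we have $h'=h''=12$, so the right side of $(*)$ equals $-12$. Since $h'''=-24$, Theorem 3 applies.

### 6.2 Example: Three Effort Levels

Let the efforts $0,1,2$ cost $0,1,3$. The ties form the segment $v=(2+p)/3$, $-\frac12<p<0$. In the environment given by Theorem 3, the optimal volatility before retirement takes only the values $r\sigma$ and $2r\sigma$. Even so, no strong contract is optimal for any profitable promise.

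## 7 Conclusion

Some restriction on the third derivative of the effort cost is needed in Sannikov's model, and among analytic costs the exact restriction is $(*)$. When it fails, a smooth and strictly concave solution of the HJB equation need not correspond to any contract that the principal can write on output, with or without a randomization device.

Two limitations should be noted. The utility functions in Theorem 3 are specially constructed, and we do not claim that nonexistence is generic or that it occurs for a prescribed utility such as $\sqrt c$. Also, $(*)$ is necessary for all smooth costs, but we have proved it sufficient only for analytic costs and for those covered by Remark 1.

## A Proofs for Section 3

### A.1 Proof of Lemma 1

Let $\tilde U$ equal $U$ on $[p_*,\infty)$, and continue it along its tangent to the left of $p_*$. Then $-w^*\le\tilde U'\le0$, where $w^*=u(c(p_*))$. Consider (2) with $V_F$ replaced by $\tilde V=F-wF'-\tilde U(F')$. Its right side is globally Lipschitz in $(F,F')$, locally uniformly in $w$. For each $\theta\ge0$, it therefore has a unique global solution $F_\theta$ with $F_\theta(0)=0$ and $F_\theta'(0)=\theta$. Both $F_\theta$ and $F_\theta'$ are jointly continuous in $(\theta,w)$.

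We have $F_\theta''(0)<0$. If $F_\theta''$ vanished somewhere, the tangent line at that point would solve the equation, contradicting uniqueness. So $F_\theta''<0$ everywhere. It follows that $\tilde V\ge0$ wherever $F_\theta'\ge0$, and that $\tilde V'=-F_\theta''\cdot(w+\tilde U'(F_\theta'))\ge0$ for $w\ge w^*$.

Let $\Theta$ be the closed set of $\theta\ge0$ for which $\tilde V\ge0$ on $[0,w^*]$. For $\theta\in\Theta$ we have $e(F_\theta')>\tilde V\ge0$ everywhere. Hence $F'_\theta>p_*$, so $\tilde V=V_{F_\theta}$ and $F_\theta$ is a solution.

While $F'_\theta\ge0$, the quantity $|F''_\theta|$ is at most a constant times $1+F_\theta'$. For large $\theta$ it follows that $F_\theta'\ge0$ on $[0,w^*]$, so $\Theta$ is nonempty.

Let $\theta=\min\Theta$, and suppose that $\theta>0$. Take $\theta_n\uparrow\theta$ and points $w_n\le w^*$ at which the corresponding $\tilde V$ is negative. Then $F'_{\theta_n}(w_n)<0$. At a limit point $w$ of $(w_n)$ we have $V_{F_\theta}(w)=0$ and $F_\theta'(w)\le0$, so $w>0$. Thus $F_\theta$ is tight. ∎

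### A.2 Proof of Proposition 1

Given a contract, let $W$ be the càdlàg version of

$$
W_t=rE\Big[\int_t^\infty e^{-r(t'-t)}\big(u(C_{t'})-h(A_{t'})\big)dt'\,\Big|\,\mathcal F_t\Big].
$$

Then $EW_0=w$. Also $W\ge0$, since the agent can switch permanently to zero effort. Projecting the continuous martingale part of $W$ on $Z$ gives

$$
dW=r\big(W-u(C)+h(A)\big)dt+r\sigma\Gamma\,dZ+dN, \tag{14}
$$

where $N$ is a local martingale with $[N,Z]=0$.

Let $A'_t$ maximize $\Gamma_ta-h(a)$ over $\mathcal A$. Suppose the agent follows $A'$ up to a bounded localizing stopping time $\vartheta$ and follows $A$ afterward. By Girsanov's theorem, his gain is

$$
rE'\int_0^\vartheta e^{-rt}\big[\Gamma(A'-A)-h(A')+h(A)\big]dt,
$$

where $E'$ is expectation under the deviation. The integrand is nonnegative, so it must vanish. Thus $A_t$ maximizes $\Gamma_ta-h(a)$ almost everywhere. In particular, $\Gamma\ge\gamma(A)$ when $A>0$.

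Apply Itô's formula to $e^{-rt}F(W_t)$ and localize. The terminal term vanishes in the limit, because $F$ is Lipschitz, $F(0)=0$, and $E[e^{-r\vartheta}W_\vartheta]\to0$ as $\vartheta\uparrow\infty$. We obtain

$$
\text{profit}=EF(W_0)-E\int_0^\infty e^{-rt}\,(r\Delta_t\,dt+dQ_t). \tag{15}
$$

Here $Q$ is the sum of $\frac12\int|F''(W)|\,d\langle N^c\rangle$ and the jump terms $F(W_-)+F'(W_-)(W-W_-)-F(W)$, so $Q$ is nondecreasing. With $p=F'(W)$ and $v=V_F(W)$,

$$
\Delta=\big[U(p)+C+pu(C)\big]+\big[v+m(p,v)\Gamma^2-A-ph(A)\big].
$$

The first bracket is nonnegative by the definition of $U$. The second is at least $v\ge0$ if $A=0$, and at least $\gamma(A)^2(m-J(A;p,v))\ge0$ if $A>0$. Jensen's inequality now bounds the profit by $F(w)$.

Now let $F$ be tight and $w\in(0,\bar w)$. For a Borel function $a:(0,\bar w)\to\mathcal A$, consider (3) with $A=a(W)$ and $C=c(F'(W))$, up to the exit time from $(0,\bar w)$. The coefficients are bounded and the volatility is bounded away from zero, so a weak solution exists (Krylov, 1980, Section 2.6). After exit, keep $W$ constant, set $A=0$, and pay $0$ or $\bar c$ according to the endpoint reached.

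The bounded process $W$ satisfies (14) with $N=0$, with $\Gamma=\gamma(A)$ before exit and $\Gamma=0$ afterward. At all times $A$ maximizes $\Gamma a-h(a)$. Hence the agent's accumulated discounted payoff plus $e^{-rt}W_t$ is a bounded supermartingale under every deviation, and a martingale under $A$. We have therefore defined a contract with promise $w$.

In (15), $Q=0$, $\Delta=0$ after exit, and $\Delta=\gamma(A)^2(m-J(A;p,v))$ before exit. The choice $a=\max M(F',V_F)$ yields the profit $F(w)$. By uniform continuity, step functions $a$ make $m-J$ uniformly small, and so yield profits arbitrarily close to $F(w)$.

Suppose that $\gamma\circ a$ has locally bounded variation. This holds for step functions, and under the hypothesis of iii). Nakao (1972) proves pathwise uniqueness for a bounded Borel drift and a bounded volatility that has locally bounded variation and a positive lower bound. We apply this on compact subintervals of $(0,\bar w)$, together with the theorem of Yamada and Watanabe (1971), and find that $W$ is adapted to the filtration of $Z$.

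Substituting $\sigma\,dZ=dY-a(W)dt$ gives an equation of the same type under the zero-effort measure, so $W$ is also adapted to the filtration of $Y$. Since $A$ is a function of $W$, the two filtrations coincide. Restricting the contract to this filtration makes it pure. This proves i) and iii).

Finally, in an optimal contract, (15) equals $F(w)$. Strict concavity forces $W_0=w$ and makes $N$ constant, and $\Delta=0$ almost everywhere. Before exit we have $v>0$, so $\Delta=0$ requires $A>0$, $\Gamma=\gamma(A)$, $A\in M(p,v)$ and $C=c(p)$. This proves ii). ∎

## B Proof of Lemma 2

Let $(p_0,v_0)$ be a tie. In the finite case, let $b_1=\min M(p_0,v_0)$ and let $b_2$ be the next effort level. In the smooth case, let $b_1<b_2$ be two maximizers.

**The gap persists.** We claim that no effort $a\in(b_1,b_2)$ is a maximizer at a point $(p,v)\in\mathcal R$ with $p>p_0$. Only the smooth case needs proof. Choose $\lambda\in(0,1)$ with $\gamma(a)^2=\lambda\gamma(b_1)^2+(1-\lambda)\gamma(b_2)^2$, and put

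$$
x=a-\lambda b_1-(1-\lambda)b_2,\qquad y=h(a)-\lambda h(b_1)-(1-\lambda)h(b_2).
$$

If $a$ were a maximizer, optimality at the two points would give $x+p_0y\le0\le x+py$, so $y\ge0$. Strict convexity gives $y<\gamma(a)x$. Hence $x>0$ and $0\ge x+p_0y>(1+p_0\gamma(a))x$. The function $b+p_0h(b)$ is therefore decreasing on $[a,b_2]$. This gives $J(a;p_0,v_0)>J(b_2;p_0,v_0)$, a contradiction.

**A continuous curve of ties.** Let $m_1$ and $m_2$ be the maxima of $J$ over efforts at most $b_1$ and at least $b_2$, respectively. The function $m_1-m_2$ is continuous, strictly decreasing in $v$, and zero at $(p_0,v_0)$. Near that point its zero set is the graph of a continuous function $g$.

Take a small open interval $I$ just to the right of $p_0$. For $p\in I$, the smallest and largest elements of $M(p,g(p))$ satisfy $a_-(p)\le b_1$ and $a_+(p)\ge b_2$. By (1), this proves the assertions about maximizers.

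**Smoothness.** The function $a_-$ is lower semicontinuous and $a_+$ is upper semicontinuous. Shrink $I$ so that either $a_+\equiv\bar a$ or $a_+<\bar a$ throughout.

In the smooth case, we shrink $I$ further so that $\ell_a\ne0$ at every interior maximizer along the graph. To see that this is possible, note that these maximizers lie in some interval $[\varepsilon,\bar a]$ with $\varepsilon>0$. If $\ell_a=0$ at one of them, then $J_{aa}=0$. Maximality forces $J_{aaa}=0$, and hence $\ell_{aa}=0$.

The set of $p$ for which $\ell_a=\ell_{aa}=0$ at some $a\in[\varepsilon,\bar a]$ is closed. At such a pair $\Psi'(a)\ne0$, since otherwise $\ell_a=\frac12$. The two equations then say that $p$ is a critical value of $-\Phi'/\Psi'$. By Sard's theorem this closed set is null, so some subinterval avoids it.

Semicontinuous functions are continuous on a residual set. Choose a point $p^\circ\in I$ at which both $a_-$ and $a_+$ are continuous. Let $(p,v)\to(p^\circ,g(p^\circ))$ with $v<g(p)$. The elements of $M(p,v)$ are at most $a_-(p)$, and their limit points belong to $M(p^\circ,g(p^\circ))$. They therefore converge to $a_-(p^\circ)$.

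In the finite case, they eventually equal $a_-(p^\circ)$. In the smooth case, they eventually equal the smooth local solution of $\ell(a,p)=v$ given by the implicit function theorem. Substituting into $J$ defines a smooth function $j_1$ near $(p^\circ,g(p^\circ))$ that equals $m$ below the graph. The same argument defines $j_2$ above the graph. If $a_+\equiv\bar a$, then (1) allows us simply to take $j_2=J(\bar a;\cdot,\cdot)$.

By continuity, $j_1=j_2$ on the graph. At $(p^\circ,g(p^\circ))$,

$$
\partial_v(j_1-j_2)=\gamma(a_+)^{-2}-\gamma(a_-)^{-2}\ne0 .
$$

Hence $g$ is smooth near $p^\circ$, and a small rectangle around $(p^\circ,g(p^\circ))$ has the required properties. ∎

## References

BANACH, S. (1925) "Sur les lignes rectifiables et les surfaces dont l'aire est finie," *Fundamenta Mathematicae*, Vol. 7, pp. 225–236.

BARLOW, M. (1982) "One Dimensional Stochastic Differential Equations with No Strong Solution," *Journal of the London Mathematical Society*, Vol. 26, pp. 335–347.

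COX, A., ROBINSON, B. (2022) "SDEs with No Strong Solution Arising from a Problem of Stochastic Control," arXiv:2205.02519.

JACKA, S., MIJATOVIĆ, A. (2015) "On the Policy Improvement Algorithm in Continuous Time," arXiv:1509.09041.

KRŠEK, D., POSSAMAÏ, D. (2023) "Randomisation with Moral Hazard: A Path to Existence of Optimal Contracts," arXiv:2311.13278.

KRYLOV, N. (1980) *Controlled Diffusion Processes*, Springer.

LE GALL, J.-F. (1983) "Applications du temps local aux équations différentielles stochastiques unidimensionnelles," *Séminaire de Probabilités XVII*, Springer, pp. 15–31.

NAKAO, S. (1972) "On the Pathwise Uniqueness of Solutions of One-Dimensional Stochastic Differential Equations," *Osaka Journal of Mathematics*, Vol. 9, pp. 513–518.

POSSAMAÏ, D., TOUZI, N. (2020) "Is There a Golden Parachute in Sannikov's Principal-Agent Problem?" arXiv:2007.05529.

SANNIKOV, Y. (2008) "A Continuous-Time Version of the Principal-Agent Problem," *Review of Economic Studies*, Vol. 75, pp. 957–984.

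STRULOVICI, B., SZYDLOWSKI, M. (2012) "On the Smoothness of Value Functions and the Existence of Optimal Strategies," CMS-EMS Discussion Paper 1542, Northwestern University. Revised version in *Journal of Economic Theory*, Vol. 159 (2015), pp. 1016–1055. Numbered references are to the discussion paper.

SUNG, J., ZHANG, J., ZHU, Z. (2026) "A General Model for Continuous Time Principal-Agent Problem Under Hidden Action," arXiv:2607.17212.

TSIRELSON, B. (1997) "Triple Points: From Non-Brownian Filtrations to Harmonic Measures," *Geometric and Functional Analysis*, Vol. 7, pp. 1096–1142.

VAN DEN DRIES, L., MILLER, C. (1996) "Geometric Categories and O-Minimal Structures," *Duke Mathematical Journal*, Vol. 84, pp. 497–540.

WANG, H., ZHANG, J. (2017) "Forward Backward SDEs in Weak Formulation," arXiv:1712.08982.

YAMADA, T., WATANABE, S. (1971) "On the Uniqueness of Solutions of Stochastic Differential Equations," *Journal of Mathematics of Kyoto University*, Vol. 11, pp. 155–167.
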